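\documentclass[a4paper,10pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}

\newcommand{\Rep}{\sharp\mathsf{Repairs}}
\newcommand{\sP}{\ensuremath{\sharp\mathrm{P}}}
\newcommand{\att}{\mathsf{att}}
\newcommand{\var}{\mathsf{var}}
\newcommand{\dom}{\mathsf{dom}}
\newcommand{\key}{\mathsf{key}}
\newcommand{\scope}{\mathsf{scope}}
\newcommand{\rfreq}{\mathsf{rfreq}}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\para}[1]{\medskip\noindent\textbf{#1}}

\title{A Short Proof of the Dichotomy for Counting Database Repairs:\\
Functional Dependencies and Self-Join-Free Conjunctive Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
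A database that violates its functional dependencies (FDs) can be repaired in many ways, and the number of repairs that entail a query measures how far the answer can be trusted. Calautti, Livshits, Pieris and Schneider proved that, for every set of FDs and every self-join-free conjunctive query, computing this number is in FP or \sP-complete, and that the two cases can be told apart in polynomial time. Their proof uses a rewrite system and a long case analysis to reach an earlier dichotomy for primary keys. We give a short direct proof of the whole theorem. It uses no rewrite system and no earlier dichotomy, only the hardness of three classical counting problems on bipartite graphs. Whenever the natural evaluation algorithm gets stuck, we choose a minimal connected set of variables and cut it in two, and a single construction then yields hardness. We also give brief proofs of the same authors' approximation scheme for FDs with a left-hand side chain, and of their inapproximability result for a particular pair of FDs, which assumes $\mathrm{NP}\not\subseteq\mathrm{BPP}$.
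\end{abstract}

\section{Introduction}

Data collected from several sources often violates the constraints of its schema, and there may be no way of knowing which facts are wrong. One would still like to query it.

\subsection{Consistent Query Answering and Database Repairs}

Arenas, Bertossi and Chomicki~\cite{ABC} proposed to evaluate a query over all the \emph{repairs} of the database. For functional dependencies (FDs), these are its maximal consistent subsets. Counting the repairs in which the query holds tells us more than asking whether it holds in all of them.

\begin{example}\label{ex:talk}
Take the relations $\mathit{Talk}(\mathrm{id},\mathrm{room},\mathrm{speaker})$ and $\mathit{Room}(\mathrm{room},\mathrm{floor})$ with the FDs $\mathrm{id}\to\mathrm{room}$ and $\mathrm{room}\to\mathrm{floor}$. The database
\[
\{\mathit{Talk}(1,a,\mathtt{Ann}),\ \mathit{Talk}(1,b,\mathtt{Bo}),\ \mathit{Room}(a,2),\ \mathit{Room}(b,2),\ \mathit{Room}(b,3)\}
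\]
has four repairs. Three of them entail the query $\mathit{Talk}(x,y,z),\mathit{Room}(y,2)$, which asks whether a talk takes place on the second floor.
\end{example}

\subsection{Counting Database Repairs}

Let $\Rep(\Sigma,Q)$ be the problem of counting the repairs of a given database, with respect to a fixed set $\Sigma$ of FDs, that entail a fixed query $Q$. Three FP/\sP-complete dichotomies are relevant here.
\begin{itemize}
\item Maslowski and Wijsen~\cite{MW} classified the problem for primary keys and self-join-free conjunctive queries (SJFCQs). Their result is closely related to the dichotomy for block-independent-disjoint probabilistic databases~\cite{DS,DRS}.
\item Livshits, Kimelfeld and Wijsen~\cite{LKW} classified the problem without a query. The tractable sets of FDs are those that have a left-hand side (LHS) chain, up to equivalence.
\item Calautti, Livshits, Pieris and Schneider~\cite{CLPS} classified the problem for all FDs and all SJFCQs.
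\end{itemize}

\subsection{Main Research Question}

The proof in~\cite{CLPS}, which is the only one we know of, depends on both earlier dichotomies. Its hardness part introduces ten rewrite rules and gives a reduction for each. It then analyzes the unsafe queries that cannot be rewritten into other unsafe queries, and isolates six forms of atoms that are not governed by a single key. Six more reductions remove these. What remains is the hardness theorem of~\cite{MW}, which is itself proved with a rewrite system.

\medskip\noindent
\emph{\textbf{Research Question:} Can the dichotomy for FDs and SJFCQs be proved directly, without rewrite rules and without the earlier dichotomies?}

\subsection{Summary of Contributions}

We answer this question affirmatively (Theorem~\ref{thm:main}). FDs without an LHS chain are handled by a short version of the reduction from maximal matchings of~\cite{LKW}. For FDs with an LHS chain, the proof has three steps.
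\begin{itemize}
\item A uniformly random repair is generated by independent choices, one for each block at each level of the chain. The blocks come from~\cite{LK}, and the probabilities are those of the sampler that~\cite{CLPS} uses for approximation. We use them for exact counting, which lets us apply the independent and disjoint projections of probabilistic databases~\cite{DS,DRS}.
\item We express tractability by one non-recursive condition: every connected set of variables contains a variable to which one of the two projections applies.
\item If the condition fails, a minimality argument produces two adjacent connected sets of variables (Lemma~\ref{lem:split}). We place the two sides of a bipartite graph on them. One inclusion--exclusion formula (Lemma~\ref{lem:formula}) then counts either its independent sets or its perfect matchings.
\end{itemize}
Encoding bipartite graphs and interpolating are standard techniques for individual hard queries~\cite{DS,DRS}. What is new is that Lemmas~\ref{lem:split} and~\ref{lem:formula} treat all unsafe queries at once. They replace the rewrite systems of both~\cite{CLPS} and~\cite{MW}. For completeness, we also reprove the main approximation theorem of~\cite{CLPS} (Theorem~\ref{thm:apx}), without its appeal to the PCP theorem.

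\para{Roadmap.} Sections~\ref{sec:prelim} and~\ref{sec:problems} fix the notation and the problems. Section~\ref{sec:chain} deals with LHS chains, and Section~\ref{sec:exact} proves the dichotomy. Section~\ref{sec:apx} treats approximation, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

We write $[n]=\{1,\dots,n\}$, and say that two sets \emph{meet} if they intersect.

\para{Relational Databases.} Each relation name $R$ has a finite set $\att(R)$ of attributes. An \emph{$R$-fact} $f$ assigns a constant $f[A]$ to each $A\in\att(R)$. A \emph{database} $D$ is a finite set of facts, and $\dom(D)$ is the set of its constants. The \emph{agreement set} of two $R$-facts $f,g$ is $\{A : f[A]=g[A]\}$.

\para{Functional Dependencies.} An FD has the form $R:X\to Y$ with $X,Y\subseteq\att(R)$, where $X$ may be empty. Two $R$-facts violate it if they agree on $X$ but not on $Y$. Given a set $\Sigma$ of FDs, two facts \emph{conflict} if they violate a member of $\Sigma$, and a database without conflicts is \emph{consistent}. Sets of FDs with the same consistent databases are \emph{equivalent}. A set $S\subseteq\att(R)$ is \emph{closed} if $X\subseteq S$ implies $Y\subseteq S$ for every $R:X\to Y$ in $\Sigma$. Thus two $R$-facts conflict exactly when their agreement set is not closed.

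\para{Conjunctive Queries.} An \emph{$R$-atom} is like an $R$-fact, but may also contain variables. A Boolean \emph{conjunctive query} (CQ) $Q$ is a finite nonempty set of atoms, and $\var(Q)$ is its set of variables. It is \emph{self-join-free} if its atoms have distinct relation names. A \emph{valuation} $h$ maps $\var(Q)$ to constants, and is applied to atoms by substitution. It is a \emph{homomorphism} to $D$ if $h(Q)\subseteq D$. If one exists, $D$ \emph{entails} $Q$.

\para{Database Repairs.} A \emph{repair} of $D$ is an inclusion-maximal consistent subset of $D$. With $\Sigma$ understood, $r(D)$ is the number of repairs of $D$, and the \emph{relative frequency} $\rfreq(D,Q)$ is the fraction of them that entail $Q$.

\section{Problems of Interest}\label{sec:problems}

Each set $\Sigma$ of FDs and each CQ $Q$ define the following problem.
\begin{center}
\fbox{\begin{tabular}{ll}
{\small PROBLEM}: & $\Rep(\Sigma,Q)$\\
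{\small INPUT}: & A database $D$\\
{\small OUTPUT}: & The number of repairs of $D$ that entail $Q$
\end{tabular}}
\end{center}
It belongs to \sP, since consistency, maximality and entailment of a fixed query can all be checked in polynomial time. The problem of computing $r(D)$ is denoted by $\Rep(\Sigma)$.

\para{Exact Counting.} Hardness is under polynomial-time Turing reductions, as in~\cite{CLPS}. The only external results needed for the dichotomy are that it is \sP-hard to count, in a given bipartite graph, the perfect matchings~\cite{Valiant}, the independent sets~\cite{PB}, and the inclusion-maximal matchings~\cite{Vadhan}. We write an edge of a bipartite graph as $e=(u,v)$, with $u$ on the left and $v$ on the right.

\para{Approximate Counting.} An \emph{FPRAS} is a randomized algorithm that, given $D$ and $\epsilon,\delta\in(0,1)$, has relative error at most $\epsilon$ with probability at least $1-\delta$. Its running time is polynomial in the size of $D$, in $1/\epsilon$ and in $\log(1/\delta)$.

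\para{Boolean vs.\ Non-Boolean CQs.} For a query $Q(\bar x)$ with answer variables, the input also contains a tuple $\bar t$ over $\dom(D)$, and one counts the repairs that entail $Q(\bar t)$. Our results cover this version too. The tractability criterion depends on where constants occur and not on their values, so it is the same for all $\bar t$. The algorithms can receive the constants as input. For hardness we fix any $\bar t$, whose constants then occur in every database that we construct. We therefore consider only Boolean queries from now on.

\section{LHS Chain Functional Dependencies}\label{sec:chain}

A set of FDs has an \emph{LHS chain}~\cite{LKW} if, for each relation name, the left-hand sides of its FDs are linearly ordered by inclusion. A greedy procedure finds either a chain or a small obstruction.

\begin{lemma}\label{lem:chain}
Given $\Sigma$ and a relation name $R$, one can compute in polynomial time either
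\begin{enumerate}
\item[(a)] two non-closed sets $S_1,S_2\subseteq\att(R)$ whose intersection is closed, or
\item[(b)] sets $\emptyset=C_0\subseteq X_1\subsetneq C_1\subseteq\dots\subseteq X_m\subsetneq C_m\subseteq\att(R)$, with $m\ge0$, such that a set $S\subseteq\att(R)$ is non-closed if and only if $X_i\subseteq S$ and $C_i\not\subseteq S$ for some $i\in[m]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Having found $C_{i-1}$, form the family
\[
\mathcal X_i=\{X\cup C_{i-1} : (R:X\to Y)\in\Sigma,\ Y\not\subseteq X\cup C_{i-1}\}.
\]
Its members are non-closed, and every non-closed superset of $C_{i-1}$ contains one of them. If $\mathcal X_i$ has two distinct minimal members, their intersection contains $C_{i-1}$ and contains no member, so it is closed and we have (a). If $\mathcal X_i$ is empty, stop with $m=i-1$. Otherwise $\mathcal X_i$ has a least member $X_i$. Take the first FD $R:X\to Y$ that produces it, put $C_i=X_i\cup Y$, and continue. No FD is taken twice, so the time is polynomial.

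It remains to check (b) when we stop. If $X_i\subseteq S$ and $C_i\not\subseteq S$, then the FD taken at step $i$ shows that $S$ is non-closed. Conversely, let $S$ be non-closed, and let $i$ be largest with $C_i\subseteq S$. Then $S$ contains a member of $\mathcal X_{i+1}$. Hence $i<m$ and $X_{i+1}\subseteq S$, while $C_{i+1}\not\subseteq S$.
\end{proof}

In case (b), the FDs on $R$ are equivalent to the LHS chain $\{R:X_i\to C_i\}_{i\in[m]}$. Conversely, (a) cannot occur under an LHS chain: of two FDs witnessing that $S_1$ and $S_2$ are non-closed, one with the smaller left-hand side is also a witness for $S_1\cap S_2$. Equivalent sets of FDs have the same closed sets. So $\Sigma$ has an LHS chain up to equivalence exactly when (b) is returned for every $R$. For such a $\Sigma$ we fix the returned sets, and leave the dependence of $m$, $X_i$ and $C_i$ on $R$ implicit.

\para{Building Database Repairs.} For $i\in[m]$, partition the $R$-facts of $D$ by their values on $X_i$ into \emph{blocks of level $i$}, and by their values on $C_i$ into \emph{subblocks of level $i$}. Each block is a union of subblocks of its own level, and each subblock of level $i<m$ is a union of blocks of level $i+1$. Blocks of different levels count as different even if they contain the same facts.

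Let every block $B$, independently of all the others, \emph{select} one of its subblocks, taking $B'$ with probability $r(B')/r(B)$. This includes the blocks that lie inside unselected subblocks. A fact \emph{survives} if its subblock at every level $i\in[m]$ is selected.

\begin{lemma}\label{lem:random}
Let $\Sigma$ have an LHS chain up to equivalence. The selection probabilities in each block sum to $1$. They and $r(D)$ are computable in polynomial time, and the surviving facts form a uniformly random repair of $D$.
\end{lemma}

\begin{proof}
Facts of different relations never conflict, so we may assume that there is one relation. Regard $D$ as a subblock of level $0$. Lemma~\ref{lem:chain}(b) has three consequences.
\begin{itemize}
\item A subblock of level $m$ is consistent, so it is its own only repair.
\item Facts in different subblocks of a block $B$ conflict. So the set of repairs of $B$ is the disjoint union of the sets of repairs of its subblocks, and $r(B)=\sum_{B'}r(B')$.
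\item Facts in different level-$i$ blocks of a level-$(i-1)$ subblock $B'$ do not conflict, because their agreement set contains $C_j$ for all $j<i$ and contains no $X_j$ with $j\ge i$. So a repair of $B'$ consists of one repair of each of these blocks, and $r(B')=\prod_B r(B)$.
\end{itemize}
These rules compute all the counts from level $m$ back to level $0$. Uniformity follows by induction in the same order. Selecting $B'$ with probability $r(B')/r(B)$ and taking a uniform repair of $B'$ gives a uniform repair of $B$. Independent uniform repairs of the blocks in a subblock give a uniform repair of that subblock.
\end{proof}

\section{Exact Counting}\label{sec:exact}

We now prove the dichotomy of~\cite{CLPS}.

\begin{theorem}\label{thm:main}
Let $\Sigma$ be a set of FDs and let $Q$ be an SJFCQ.
\begin{enumerate}
\item $\Rep(\Sigma,Q)$ is in FP if $\Sigma$ has an LHS chain up to equivalence and $Q$ is $\Sigma$-safe (Definition~\ref{def:safe}). Otherwise it is \sP-complete.
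\item Which case applies can be decided in time polynomial in the size of $\Sigma$ and $Q$.
\end{enumerate}
\end{theorem}

We first dispose of the FDs without a chain.

\begin{proposition}\label{prop:nochain}
If $\Sigma$ has no LHS chain up to equivalence, then $\Rep(\Sigma,Q)$ is \sP-hard for every SJFCQ $Q$.
\end{proposition}

\begin{proof}
Take $R,S_1,S_2$ as in Lemma~\ref{lem:chain}(a). Neither of $S_1,S_2$ contains the other. Let $D_0$ be the image of $Q$ under any valuation, with an arbitrary $R$-fact added if $R$ does not occur in $Q$. It has at most one fact per relation; call its $R$-fact $g$. Given a bipartite graph, treat its vertices and edges as new constants. For each edge $e=(u,v)$, add the $R$-fact $f_e$ that equals $g$ on $S_1\cap S_2$, has the value $u$ on $S_1\setminus S_2$, the value $v$ on $S_2\setminus S_1$, and the value $e$ elsewhere.

For $e\ne e'$, the agreement set of $f_e$ and $f_{e'}$ is $S_1$ if the edges share their left end, $S_2$ if they share their right end, and $S_1\cap S_2$ otherwise. That of $f_e$ and $g$ is $S_1\cap S_2$. Hence the repairs are the sets $D_0\cup\{f_e:e\in M\}$ with $M$ a maximal matching, and all of them entail $Q$.
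\end{proof}

For the rest of this section, $\Sigma$ has an LHS chain up to equivalence and $Q$ is an SJFCQ. By Lemma~\ref{lem:random}, solving $\Rep(\Sigma,Q)$ is polynomially equivalent to computing $\rfreq(D,Q)$. Theorem~\ref{thm:main} follows from Lemma~\ref{lem:chain}, Proposition~\ref{prop:nochain}, and Theorems~\ref{thm:decide}, \ref{thm:easy} and~\ref{thm:hard} below.

\subsection{Auxiliary Notions}

A position in an atom of $Q$ is \emph{constrained} if it holds a constant, or a variable that occurs at least twice in $Q$. A \emph{link} is a pair $\lambda=(\alpha,i)$, where $\alpha$ is an $R$-atom of $Q$ and $i\in[m]$, such that $\alpha$ has a constrained position outside $X_i$. We put
\[
\key(\lambda)=\{\text{variables of $\alpha$ at $X_i$}\},\qquad
\scope(\lambda)=\{\text{variables of $\alpha$ at $C_i$}\}.
\]
Thus $\key(\lambda)\subseteq\scope(\lambda)$. If $(\alpha,i)$ is a link and $1\le j<i$, then $(\alpha,j)$ is a link and $\scope(\alpha,j)\subseteq\key(\alpha,i)$. The \emph{blocks of $\lambda$} are the level-$i$ blocks of $R$-facts. Since $Q$ is self-join-free, different links have no block in common.

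We call the atoms and the links \emph{tests}; the scope of an atom is its set of variables. A valuation $h$ \emph{passes} an atom $\alpha$ if $h(\alpha)\in D$. It passes a link $(\alpha,i)$ if some block of this link selects a subblock that agrees with $h(\alpha)$ on $C_i$. In both cases only the values of $h$ on the scope matter. The probability of passing a test is $0$, $1$, or a single selection probability.

\begin{lemma}\label{lem:tests}
The surviving facts entail $Q$ if and only if some valuation passes all tests.
\end{lemma}

\begin{proof}
A homomorphism to the surviving facts passes all tests. Conversely, let $h$ pass all tests, and let $\alpha$ be an atom with links $(\alpha,1),\dots,(\alpha,j)$, where $j\ge0$. If $j=m$, then $h(\alpha)$ survives. Otherwise, start at the level-$(j+1)$ block of $h(\alpha)$. Move to its selected subblock, then to any block of the next level inside it, and so on, until a fact $f$ is reached. This fact agrees with $h(\alpha)$ on $X_{j+1}\supseteq C_j$, so its subblocks of levels at most $j$ are selected too, and $f$ survives. Outside $X_{j+1}$, the atom $\alpha$ holds only variables that occur once in $Q$. We can therefore change $h$ so that $h(\alpha)=f$ without affecting any other atom. Do this for each atom.
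\end{proof}

\subsection{Query Safety}

Two variables are \emph{adjacent} if they occur in a common atom. A set of variables is \emph{connected} if it is nonempty and induces a connected subgraph. We keep the customary word ``safe'', but our definition differs from the recursive ones in~\cite{MW,CLPS}.

\begin{definition}[\textbf{Query Safety}]\label{def:safe}
A variable $x\in Z$ is a \emph{pivot} of a set $Z\subseteq\var(Q)$ if
\begin{enumerate}
\item[(I)] $x$ is in the key of every link whose scope meets $Z$, or
\item[(D)] $x$ is in the scope of some link whose key is disjoint from $Z$.
\end{enumerate}
The query $Q$ is \emph{$\Sigma$-safe} if every connected set of variables has a pivot.
\end{definition}

\begin{example}
The query of Example~\ref{ex:talk} has two links. One has key $\{x\}$ and scope $\{x,y\}$, and the other has key and scope $\{y\}$. The connected set $\{x,y\}$ has no pivot. If $x$ is replaced by a constant, the query becomes safe: $y$ is a pivot of every set containing it by (D), and $z$ is a pivot of $\{z\}$ by (I).
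\end{example}

\begin{theorem}\label{thm:decide}
Given a set $\Sigma$ of FDs with an LHS chain up to equivalence and an SJFCQ $Q$, one can decide in polynomial time whether $Q$ is $\Sigma$-safe.
\end{theorem}

\begin{proof}
Start with all the variables. Repeatedly take a connected component $Z$ of the remaining ones and delete a pivot of $Z$. If some $Z$ has no pivot, then $Q$ is not safe. Suppose instead that all variables are deleted, and let $W$ be connected. The first variable $x$ deleted from $W$ was a pivot of a component $Z\supseteq W$. Both (I) and (D) are inherited by the subsets of $Z$ that contain $x$, so $x$ is a pivot of $W$. Hence $Q$ is safe.
\end{proof}

\subsection{The Tractable Side}

\begin{theorem}\label{thm:easy}
If $\Sigma$ has an LHS chain up to equivalence and the SJFCQ $Q$ is $\Sigma$-safe, then $\Rep(\Sigma,Q)$ is in FP.
\end{theorem}

\begin{proof}
Assume $D\neq\emptyset$, and consider only valuations into $\dom(D)$. For $Z\subseteq\var(Q)$ and a valuation $g$, let $\Ev(Z,g)$ be the event that some valuation equal to $g$ outside $Z$ passes every test whose scope meets $Z$. Events that involve disjoint sets of tests are independent, because different links have no block in common. By Lemmas~\ref{lem:random} and~\ref{lem:tests}, $\rfreq(D,Q)$ is therefore $\Pr[\Ev(\var(Q),g)]$ times the probabilities of passing the tests with empty scope. We compute $\Pr[\Ev(Z,g)]$ by induction on $|Z|$. It is $1$ for $Z=\emptyset$.

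Suppose that $Z$ has components $Z_1,\dots,Z_k$ with $k\ge2$. Each scope lies within an atom, so it meets at most one of them. Hence $\Ev(Z,g)$ is the intersection of the independent events $\Ev(Z_j,g)$, and we multiply their probabilities.

Suppose that $Z$ is connected, and let $x$ be a pivot. For $c\in\dom(D)$, let $g_c$ be $g$ with the value of $x$ changed to $c$. Let $\Ev_c$ be the event that $\Ev(Z\setminus\{x\},g_c)$ holds and that $g_c$ passes every test whose scope intersects $Z$ in exactly $\{x\}$. By independence, $\Pr[\Ev_c]$ is a product of known numbers. Moreover, $\Ev(Z,g)=\bigcup_c\Ev_c$.
\begin{itemize}
\item In case (I), for each link $(\alpha,i)$ whose scope meets $Z$, fix an attribute of $X_i$ at which $\alpha$ holds $x$. The event $\Ev_c$ depends only on the blocks of these links that have the value $c$ at the fixed attribute. So the events $\Ev_c$ are mutually independent, and $\Pr[\Ev(Z,g)]=1-\prod_c(1-\Pr[\Ev_c])$.
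\item In case (D), let $(\alpha,i)$ be the link in question, and fix an attribute of $C_i$ at which $\alpha$ holds $x$. The key is disjoint from $Z$, so every $\Ev_c$ makes a demand on the same block, the one that agrees with $g(\alpha)$ on $X_i$. This block must exist and select a subblock with the value $c$ at the fixed attribute. So the events $\Ev_c$ are disjoint, and $\Pr[\Ev(Z,g)]=\sum_c\Pr[\Ev_c]$.
\end{itemize}
For fixed $Q$ there are polynomially many pairs $(Z,g)$. All the probabilities have the common denominator $\prod_B r(B)$, taken over all blocks, which has polynomially many bits.
\end{proof}

\subsection{The Intractable Side}

\begin{theorem}\label{thm:hard}
If $\Sigma$ has an LHS chain up to equivalence and the SJFCQ $Q$ is not $\Sigma$-safe, then $\Rep(\Sigma,Q)$ is \sP-hard.
\end{theorem}

We first find the variables that will carry the two sides of a bipartite graph. We then build a family of databases from the graph and compute their relative frequencies.

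\para{Splitting a Connected Set.} The next lemma is all that we need to know about unsafe queries.

\begin{lemma}\label{lem:split}
If $Q$ is not $\Sigma$-safe, then there are disjoint connected sets $U,V\subseteq\var(Q)$ and links $\lambda_U,\lambda_V$ such that:
\begin{enumerate}
\item some atom contains a variable of $U$ and a variable of $V$;
\item if the scope of a link meets $U\cup V$, then so does its key;
\item $\key(\lambda_U)$ meets $U$ but not $V$, and $\key(\lambda_V)$ meets $V$ but not $U$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $Z$ be a connected set without a pivot, and let $\Lambda$ be the set of links whose scope meets $Z$. Since (D) fails, $Z$ meets the key of every link in $\Lambda$. Choose a minimal connected $W\subseteq Z$ with this property. Since (I) fails, $|W|\ge2$. Deleting one edge from a spanning tree of $W$ splits it into connected sets $U$ and $V$. The deleted edge gives (1), and the choice of $W$ gives (2). By minimality, $V$ misses the key of some $\lambda_U\in\Lambda$, and this key must then meet $U$. The link $\lambda_V$ is obtained symmetrically.
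\end{proof}

\para{From Graphs to Databases.} Let $G$ be a bipartite graph with edge set $E\ne\emptyset$ and no isolated vertices. Treat its vertices, and a further symbol $\star$, as constants not in $Q$. For $e=(u,v)\in E$, let $h_e$ map the variables of $U$ to $u$, those of $V$ to $v$, and all others to $\star$. Put
\[
D_1=\bigcup_{e\in E}h_e(Q).
\]

Call a link \emph{branching} if its scope meets both $U$ and $V$ while its key meets only one of them. By Lemma~\ref{lem:split}(2), the key and the scope of any other link $(\alpha,i)$ meet the same sets among $U,V$. The values of $h_e(\alpha)$ on $X_i$ then determine those on $C_i$. So each block of a non-branching link has a single subblock, which it selects with probability $1$.

Consider any link $(\alpha,i)$ whose key meets $U$ but not $V$. It has one block for each left vertex $u$, namely $\{h_e(\alpha): e\text{ is incident to }u\}$. Any two distinct facts of this block differ exactly at the positions of the variables of $V$. Hence the block is either consistent or consists of $\deg(u)$ pairwise conflicting facts, and it has $1$ or $\deg(u)$ repairs. If the link is branching, the subblocks are $\deg(u)$ single facts, each selected with probability $1/\deg(u)$. The same statements hold with the two sides exchanged.

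Let $a$ and $b$ be the numbers of branching links whose key meets $U$ and $V$, respectively. For $S\subseteq E$, let $\pi(S)$ be the probability, in $D_1$, that $h_e$ passes all tests for every $e\in S$. We have just shown that $\pi(S)=0$ if $a>0$ and two edges of $S$ share a left end, or if $b>0$ and two edges of $S$ share a right end. In all other cases
\begin{equation}\label{eq:pi}
\pi(S)=\prod_{(u,v)\in S}\deg(u)^{-a}\deg(v)^{-b}.
\end{equation}

We now pad one block for each vertex. For a left vertex $w$, let $B_w$ be its block of $\lambda_U$ in $D_1$; for a right vertex $w$, let $B_w$ be its block of $\lambda_V$. For $N\ge1$, obtain $D_N$ from $D_1$ by adding $(N-1)\,r(B_w)$ \emph{dummy} facts to each $B_w$. If $B_w$ has level $i$, a dummy has the values of $B_w$ on $X_i$ and fresh constants everywhere else. Each fresh constant occurs only once in $D_N$ and does not occur in $Q$. Since $r(B_w)\le\deg(w)$, we can build $D_N$ in time polynomial in $N$ and the size of $G$.

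\begin{lemma}\label{lem:formula}
Let $\nu(S)$ be the number of vertices covered by $S\subseteq E$. For every $N\ge1$,
\begin{equation}\label{eq:main}
1-\rfreq(D_N,Q)=\sum_{S\subseteq E}(-1)^{|S|}\,\pi(S)\,N^{-\nu(S)}.
\end{equation}
\end{lemma}

\begin{proof}
We first show that every homomorphism $h$ from $Q$ to $D_N$ is some $h_e$. By the definition of a link, each dummy has a fresh constant at a constrained position of the corresponding atom. This constant can match neither a constant of $Q$ nor a second occurrence of a variable. So $h$ uses no dummy. As $Q$ is self-join-free, $h$ agrees on each atom with some $h_e$, where $e$ may depend on the atom. Hence $h$ maps the variables outside $U\cup V$ to $\star$, and it maps adjacent variables of $U$ to the same left vertex. Since $U$ is connected, all of $U$ is mapped to one left vertex $u$. Likewise, all of $V$ is mapped to one right vertex $v$. The atom of Lemma~\ref{lem:split}(1) shows that $(u,v)\in E$, so $h=h_{(u,v)}$.

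Next we compare the selection probabilities in $D_1$ and $D_N$. Call a block or subblock \emph{old} if it contains a fact of $D_1$. The keys of the links of one atom are nested, so $\lambda_U$ and $\lambda_V$ belong to different atoms, and we can consider their dummies separately. By symmetry, consider $\lambda_U=(\alpha,i)$.
\begin{itemize}
\item At a level $j>i$, each dummy is alone in its block, since it has a fresh constant in $C_i\subseteq X_j$. The old blocks are unchanged.
\item At level $i$, each dummy forms a new subblock with one repair. The number of repairs of $B_w$ is multiplied by $N$, so the probability of each of its old subblocks is divided by $N$.
\item At a level $j<i$, the scope of $(\alpha,j)$ lies in $\key(\lambda_U)$ and misses $V$, so this link is not branching. Each dummy agrees with a fact of $D_1$ on $C_j\subseteq X_i$. Every block therefore still has a single subblock, selected with probability $1$.
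\end{itemize}

The event that $h_e$ passes all tests for every $e\in S$ says that certain old subblocks are selected. If two of these belong to the same block, its probability is $0$ in both $D_1$ and $D_N$. Otherwise it is the product of their selection probabilities. This product has one factor from $B_w$ if $S$ covers $w$, and none if it does not. In either case the probability in $D_N$ is $\pi(S)N^{-\nu(S)}$. Now \eqref{eq:main} follows from Lemmas~\ref{lem:random} and~\ref{lem:tests} by inclusion--exclusion over the edges.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
An oracle for $\Rep(\Sigma,Q)$ lets us evaluate \eqref{eq:main}, because $r(D_N)$ is computable in polynomial time.

Suppose that $a=b=0$, so that $\pi(S)=1$ for all $S$. Take $N=2$. By inclusion--exclusion, $\sum_S(-1)^{|S|}2^{-\nu(S)}$ is the probability that a uniformly random set of vertices contains no edge. We thus obtain the number of independent sets of $G$. Excluding isolated vertices is harmless, since each of them just doubles this number.

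Otherwise, assume by symmetry that $a>0$. We count perfect matchings, so we may assume that $G$ has $n$ vertices on each side and none is isolated. The right-hand side of \eqref{eq:main} is a polynomial in $1/N$ of degree at most $2n$. Interpolation at $N=1,\dots,2n+1$ gives its coefficient of $N^{-2n}$. A set $S$ contributes to this coefficient only if it covers all vertices and $\pi(S)\ne0$. Since $a>0$, such a set has exactly one edge at each left vertex. Its $n$ edges cover the $n$ right vertices, so it is a perfect matching. Formula \eqref{eq:pi} applies to every perfect matching, so the coefficient is
\[
(-1)^n\prod_{u\text{ left}}\deg(u)^{-a}\prod_{v\text{ right}}\deg(v)^{-b}
\]
times the number of perfect matchings of $G$. Dividing by this known nonzero factor completes the reduction.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\section{Approximate Counting}\label{sec:apx}

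The following theorem is also due to Calautti et al.~\cite{CLPS}. It plays no role in the dichotomy.

\begin{theorem}\label{thm:apx}\leavevmode
\begin{enumerate}
\item If $\Sigma$ has an LHS chain up to equivalence, then $\Rep(\Sigma,Q)$ has an FPRAS for every CQ $Q$, with or without self-joins.
\item Let $\att(R)=\{A_1,A_2,A_3,A_4\}$ and $\Sigma=\{R:A_1\to A_2,\ R:A_3\to A_4\}$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, there is no FPRAS for $\Rep(\Sigma)$, nor for $\Rep(\Sigma,Q)$ for any SJFCQ $Q$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Like~\cite{CLPS}, we use the estimator of Karp, Luby and Madras~\cite{KLM}. For each of the polynomially many homomorphisms $h$ to $D$, the event that all of $h(Q)$ survives says that certain subblocks are selected. Let $\Ev_1,\dots,\Ev_t$ be those of these events that have positive probability; if there are none, output $0$. Each $\Pr[\Ev_j]$ is a product of selection probabilities, and we can sample conditioned on $\Ev_j$ by fixing the selections that it prescribes. Let $p=\sum_j\Pr[\Ev_j]$. A trial picks $j$ with probability $\Pr[\Ev_j]/p$, samples conditioned on $\Ev_j$, and succeeds if no $\Ev_i$ with $i<j$ holds. By Lemma~\ref{lem:random}, it succeeds with probability $\rfreq(D,Q)/p\ge1/t$. By the Chernoff bound, $O(t\epsilon^{-2}\log(2/\delta))$ trials estimate this probability with the required accuracy. Multiply the estimate by $p\cdot r(D)$.

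(2) We combine a variant of the gadget of~\cite{CLPS} with the amplification of cuts that Jerrum and Sinclair used for the Ising model~\cite{JS}. Computing the maximum size $c$ of a cut in an unweighted graph is NP-hard~\cite{GJS}. Given a graph on $n$ vertices, let $k=n+3$. For each vertex $w$ and each $s\in\{0,1\}$, let $D$ contain $R(w,s,w,s)$, and also $R(w,s,\langle e,j\rangle,s)$ for every edge $e$ at $w$ and every $j\in[k]$.

The fact $R(w,s,w,s)$ conflicts exactly with the facts $R(w,1-s,\cdot,\cdot)$. So each repair contains it for exactly one value $s=\tau(w)$. Given $\tau$, the other available facts are those of the form $R(w,\tau(w),\langle e,j\rangle,\tau(w))$. Their conflicts form $k\cdot\mathrm{cut}(\tau)$ disjoint pairs, where $\mathrm{cut}(\tau)$ counts the edges whose ends receive different values. Therefore
\[
2^{kc}\ \le\ r(D)=\sum_\tau 2^{k\cdot\mathrm{cut}(\tau)}\ \le\ 2^{kc+n}.
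\]
An estimate with relative error at most $1/2$ has its binary logarithm in $[kc-1,\,kc+n+1]$. These intervals are disjoint for different $c$, so an FPRAS would give $\mathrm{NP}\subseteq\mathrm{BPP}$. For an SJFCQ $Q$, rename the constants of $D$ to avoid those of some image of $Q$, and add this image to $D$. This creates no conflict, so the number of repairs is unchanged and all of them entail $Q$.
\end{proof}

\section{Conclusions and Future Work}\label{sec:concl}

We have derived the dichotomy for FDs and SJFCQs directly from three counting problems on bipartite graphs. The proof contains the dichotomy for primary keys as a special case. It uses self-join-freeness to keep different links independent and to control the images of the query in the reductions. It would be interesting to know whether the splitting argument of Lemma~\ref{lem:split} can also help with queries that have self-joins.

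\begin{thebibliography}{99}

\bibitem{ABC} M.~Arenas, L.~Bertossi, and J.~Chomicki. Consistent query answers in inconsistent databases. In \emph{PODS}, 1999.

\bibitem{CLPS} M.~Calautti, E.~Livshits, A.~Pieris, and M.~Schneider. Exact and approximate counting of database repairs. arXiv:2112.09617. Conference version: Counting database repairs entailing a query: the case of functional dependencies. In \emph{PODS}, 2022.

\bibitem{DRS} N.~Dalvi, C.~R\'e, and D.~Suciu. Queries and materialized views on probabilistic databases. \emph{J. Comput. Syst. Sci.}, 77(3), 2011.

\bibitem{DS} N.~Dalvi and D.~Suciu. Management of probabilistic data: foundations and challenges. In \emph{PODS}, 2007.

\bibitem{GJS} M.~R. Garey, D.~S. Johnson, and L.~Stockmeyer. Some simplified NP-complete graph problems. \emph{Theor. Comput. Sci.}, 1(3), 1976.

\bibitem{JS} M.~Jerrum and A.~Sinclair. Polynomial-time approximation algorithms for the Ising model. \emph{SIAM J. Comput.}, 22(5), 1993.

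\bibitem{KLM} R.~M. Karp, M.~Luby, and N.~Madras. Monte-Carlo approximation algorithms for enumeration problems. \emph{J. Algorithms}, 10(3), 1989.

\bibitem{LK} E.~Livshits and B.~Kimelfeld. The Shapley value of inconsistency measures for functional dependencies. \emph{Log. Methods Comput. Sci.}, 18(2), 2022.

\bibitem{LKW} E.~Livshits, B.~Kimelfeld, and J.~Wijsen. Counting subset repairs with functional dependencies. \emph{J. Comput. Syst. Sci.}, 117:154--164, 2021.

\bibitem{MW} D.~Maslowski and J.~Wijsen. A dichotomy in the complexity of counting database repairs. \emph{J. Comput. Syst. Sci.}, 79(6):958--983, 2013.

\bibitem{PB} J.~S. Provan and M.~O. Ball. The complexity of counting cuts and of computing the probability that a graph is connected. \emph{SIAM J. Comput.}, 12(4):777--788, 1983.

\bibitem{Vadhan} S.~P. Vadhan. The complexity of counting in sparse, regular, and planar graphs. \emph{SIAM J. Comput.}, 31(2):398--427, 2001.

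\bibitem{Valiant} L.~G. Valiant. The complexity of computing the permanent. \emph{Theor. Comput. Sci.}, 8(2):189--201, 1979.

\end{thebibliography}
\end{document}
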